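# SECOND-ORDER INFERENCE FOR THE MAXIMUM AVERAGE OUTCOME: A UNIVERSAL STEP SIZE AT A SMOOTH OPTIMUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rai (2018) constructs a lower confidence bound for maximized welfare by the numerical delta method, whose step size $\epsilon_n$ must vanish more slowly than $n^{-1/2}$. I ask which step gives the most accurate coverage. I assume bounded scores, a VC class of policies, Gaussian bootstrap weights, and sufficiently small first-stage error. When welfare has a unique, smooth and nondegenerate maximum, the leading coverage error vanishes at $\epsilon_n=\lambda^*/\sqrt n$, where $\lambda^*=2.13039\ldots$ is the real root of $\lambda^3=\lambda^2+\lambda+3$. This constant does not depend on the distribution, the number of policy parameters, or the confidence level. The remaining error is at most $n^{-1/3}$, up to logarithms. The error is of exact order $n^{-1/6}$ for the ordinary bootstrap, and of larger order for every step that the existing theory permits. I also find the optimal step for a maximum of any order $\kappa>1$. Finally, a data-driven step removes the leading error without knowledge of $\kappa$. It is uniformly valid, ties included, when score variances are bounded away from zero.

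## 1. Introduction

A policymaker who considers a targeted program wants to know how much the best feasible assignment policy can deliver. Rai (2018) answers with a confidence bound for the maximum average outcome. His critical value perturbs the estimated welfare function by $\epsilon_n$ times a bootstrap process. The theory asks for $\epsilon_n\to0$ and $\sqrt n\epsilon_n\to\infty$, and says nothing more about the choice. Rai observes that with a unique optimal policy even the ordinary bootstrap, $\epsilon_n=n^{-1/2}$, is valid to first order, although his simulations are sensitive to the step. In this paper, I ask whether there is a right step size.

My first result is an expansion of the coverage probability. Suppose that scores are bounded, first-stage error is negligible, and welfare has a unique, smooth and nondegenerate maximum. With $\epsilon_n=\lambda/\sqrt n$, the leading coverage error of the lower bound is a positive constant times

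$$n^{-1/6}\left\{\frac{(1+\lambda^2)^{2/3}-1}{\lambda}-1\right\}.$$

The distribution, the policy class and the confidence level enter only through the constant in front. Hence a single number, $\lambda^*=2.13039\ldots$, removes this term in all such problems, and nothing has to be estimated. The remaining error is $n^{-1/3}$ up to logarithms. The steps $n^{-1/4}$, $n^{-1/5}$ and $n^{-1/6}$ used by Rai give errors of order $n^{-1/12}$, $n^{-1/15}$ and $n^{-1/18}$. For a maximum of general order $\kappa>1$, the optimal $\lambda$ moves from one to infinity as $\kappa$ grows. The ordinary bootstrap and the diverging step are thus the two ends of one curve.

A fixed $\lambda$ can undercover when several policies are tied. My second result removes this drawback. I add to $\lambda^*$ a bootstrap estimate of bias, which diverges near a tie and vanishes at a smooth optimum. If score variances are bounded away from zero, the resulting bound is uniformly valid without Rai's adjustment term $\delta$. It keeps the accuracy of $\lambda^*$ at a smooth optimum. A variant estimates $\kappa$ and removes the leading error for every $\kappa>1$.

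These results build on two facts. The bias of maximized empirical welfare is generated by observations near the boundary of the optimal policy, and these are nearly independent of the leading normal term. Moreover, this bias is a power of the noise level, and the bootstrap multiplies the noise level by $\sqrt{1+\lambda^2}$.

### 1.1. Related literature

The numerical delta method is due to Dümbgen (1993) and Hong and Li (2018); see also Fang and Santos (2019). In applications the step is set by a rate rule or by calibration, as in the double bootstrap of Liu (2026). Inference on optimal welfare is studied by Luedtke and van der Laan (2016), Kitagawa and Tetenov (2018), Rai (2018), and Ponomarev and Semenova (2025). Andrews et al. (2024) and Zrnic and Fithian (2024) study the value of the selected policy. I am not aware of an earlier coverage expansion for a bound on optimal welfare over a restricted class.

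The local analysis follows Kim and Pollard (1990). For one-dimensional paths, the $n^{-1/6}$ shift in the distribution of the maximum goes back to Barbour (1975) and Daniels and Skyrme (1985). Abrevaya and Huang (2005) and Sen et al. (2010) show that the bootstrap of a cube-root estimator sees the sum of two independent Gaussian processes, and I use the same observation. Hong and Li (2020) restore consistency with a diverging step, and Cattaneo et al. (2020) do so by estimating a Hessian. These bootstrap papers give first-order results for the maximizer. For the maximum, I show that one fixed step gives a higher-order refinement.

Learning a bias by varying the noise level is an old idea (Cook and Stefanski, 1994; Bickel and Sakov, 2002; Shimodaira, 2008). My estimator of $\kappa$ follows the way Bertail et al. (1999) estimate a rate of convergence.

Section 2 gives the setup and assumptions. Section 3 states the results, and section 4 illustrates them. The proofs are in the Appendix.

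## 2. Preliminaries

### 2.1. The setup

The researcher observes $O_i=(Y_i,D_i,X_i)$, consisting of an outcome, a binary treatment and covariates. A policy $G$ treats the individuals with $X\in G$. Its average outcome and the maximum over the feasible class $\mathcal G$ are

$$W(G)=E[Y(1)1\{X\in G\}+Y(0)1\{X\notin G\}],\qquad W^*=\sup_{G\in\mathcal G}W(G).$$

Under unconfoundedness and overlap, $W(G)=E[f_G]$ for the score

$$f_G=\Gamma_0+\Gamma\,1\{X\in G\}.$$

Here $\Gamma_d=m_d(X)+1\{D=d\}\{Y-m_d(X)\}/P(D=d\mid X)$, with $m_d(X)=E[Y(d)\mid X]$, and $\Gamma=\Gamma_1-\Gamma_0$. If the propensity score is known, any fixed bounded functions may replace $m_d$.

Let $\hat f_G=\hat\Gamma_0+\hat\Gamma1\{X\in G\}$ be the estimated score and $\mathbb P_n$ the sample mean. Define

$$\hat W(G)=\mathbb P_n\hat f_G,\qquad \hat Z(G)=\frac1{\sqrt n}\sum_{i=1}^nB_i\{\hat f_G(O_i)-\hat W(G)\},$$

where the $B_i$ are i.i.d. standard normal and independent of the data. For $\epsilon_n=\lambda/\sqrt n$, the numerical delta method uses

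$$\hat\psi_\lambda=\frac{\sup_G\{\hat W(G)+\epsilon_n\hat Z(G)\}-\sup_G\hat W(G)}{\epsilon_n}.$$

Let $\hat c(\lambda)$ be the $1-\alpha$ quantile of $\hat\psi_\lambda$ given the data. Rai's lower confidence bound, with his adjustment $\delta$ set to zero, is

$$L(\lambda)=\sup_G\hat W(G)-\hat c(\lambda)/\sqrt n .$$

Since $\hat\psi_\lambda$ is a difference quotient of a convex function, it is nondecreasing in $\lambda$. Hence $L(\lambda)$ is nonincreasing in $\lambda$.

### 2.2. Basic assumptions

**Assumption D.** The $O_i$ are i.i.d. with distribution $P$, and $|\Gamma_0|,|\Gamma|\le M$.

**Assumption G.** $\mathcal G$ is a fixed, pointwise measurable class of VC dimension $V<\infty$.

**Assumption N.** There are constants $\zeta_n\ge0$ with $\zeta_n\sqrt{\log n}\to0$ such that, with probability at least $1-\zeta_n$,

$$\sup_G\sqrt n\,|\mathbb P_n(\hat f_G-f_G)|\le\zeta_n,\qquad \sup_G\mathbb P_n(\hat f_G-f_G)^2\le\zeta_n^2 .$$

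Bounded outcomes and strong overlap give the bound in Assumption D. It is stronger than Rai's moment condition. Assumption N is a high-level bound on the first-stage error. It holds with $\zeta_n=0$ in an experiment with a known propensity score and a fixed regression adjustment.

The next assumption describes the optimum. It is needed for the expansions but not for uniform validity.

**Assumption M.** *A maximum of order $\kappa>1$.* There is an optimal policy $G^*$ with $\sigma^2=\operatorname{Var}(f_{G^*})>0$. For some $r_0,w_0>0$, a family $\{G_u:u\in\mathbb R^d,\ |u|\le r_0\}\subset\mathcal G$ with $G_0=G^*$ contains every policy with $W^*-W(G)\le w_0$. Put $g_u=f_{G_u}-f_{G^*}$ and $R(u)=W^*-W(G_u)$. There are constants $c,C>0$ such that:

(i) $R(u)\ge c|u|^\kappa$ and $|R(u)-H(u)|\le C|u|^{\kappa+1/2}$, where $H$ is continuous and $H(tu)=t^\kappa H(u)$ for $t>0$.

(ii) $P(X\in G_u\triangle G_v)\le C|u-v|$. For each $r\le r_0$, a set $S_r$ with $P(X\in S_r)\le Cr$ contains $G_u\triangle G^*$ for all $|u|\le r$.

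(iii) $|E[g_ug_v]-K(u,v)|\le C(|u|+|v|)^2$, where $K\not\equiv0$ and $K(tu,tv)=tK(u,v)$ for $t>0$.

I call the case $\kappa=2$ a *smooth optimum*. It is the setting of Kim and Pollard (1990), with rates attached to the approximations.

In the examples, $p$ is a bounded density, $\tau(x)=E[\Gamma\mid X=x]$ is the conditional treatment effect, and $q(x)=E[\Gamma^2\mid X=x]p(x)$. The policy parameter $\theta=\theta^*+u$ ranges over a compact set. Welfare has a unique interior maximizer $\theta^*$, and $\sigma>0$.

**Example 1.** *Threshold rule.* Let $X$ have density $p$ on $[0,1]^d$, and let $G=\{x\le\theta\}$ coordinatewise. Suppose that $\tau p$ is twice continuously differentiable, $q$ is positive and Lipschitz, and the Hessian of welfare at $\theta^*$ is nonsingular. A Taylor expansion gives (i) with $\kappa=2$. For (ii), let $S_r$ be the set where some coordinate is within $r$ of its threshold. Two coordinates are this close with probability $O(r^2)$. Hence (iii) holds with

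$$K(u,v)=\sum_jc_j\min(|u_j|,|v_j|)1\{u_jv_j>0\},$$

where $c_j$ is the integral of $q$ over the face $\{x\in G^*:x_j=\theta_j^*\}$.

**Example 2.** *Linear eligibility score.* Let $G=\{x_1\le\theta'\tilde x\}$, where $\tilde x=(1,x_2')'$ is bounded and $x_2$ may be discrete. Let $p$ be the conditional density of $X_1$ given $X_2$. Suppose that $\tau p$ has two bounded derivatives in $x_1$, $q$ is uniformly Lipschitz in $x_1$ and positive on the boundary of $G^*$, and the Hessian is nonsingular. Integrating first over $x_1$ gives (i)–(iii) with $\kappa=2$, $S_r=\{|x_1-\theta^{*\prime}\tilde x|\le Cr\}$, and

$$K(u,v)=E\big[q(\theta^{*\prime}\tilde X,X_2)\min(|u'\tilde X|,|v'\tilde X|)1\{(u'\tilde X)(v'\tilde X)>0\}\big].$$

**Example 3.** *Other orders.* For a scalar threshold with $q$ positive and Lipschitz, suppose that $(\tau p)(\theta^*+y)=-c_0\operatorname{sgn}(y)|y|^{\kappa-1}\{1+O(|y|)\}$ with $c_0>0$. Then Assumption M holds with $H(u)=c_0|u|^\kappa/\kappa$.

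### 2.3. Overview of the method

Under Assumption M, $K(u,v)=\lim_{t\downarrow0}t^{-1}E[g_{tu}g_{tv}]$ is a covariance function. Let $J$ be a centered Gaussian process with this covariance. By (ii), $E\{J(u)-J(v)\}^2\le C|u-v|$, so $J$ may be taken continuous. Define

$$\mathfrak m=E\sup_{u\in\mathbb R^d}\{J(u)-H(u)\},\qquad \gamma=\frac{2\kappa}{2\kappa-1},\qquad a_n=n^{-1/(4\kappa-2)} .$$

The constant $\mathfrak m$ is finite by Borell's inequality on dyadic shells, and positive because $K\not\equiv0$. The homogeneity of $K$ and $H$ gives

$$E\sup_u\{sJ(u)-H(u)\}=s^\gamma\mathfrak m\qquad(s>0).$$

This identity suggests the answer. The root $T=\sqrt n\{\sup_G\hat W(G)-W^*\}$ has bias close to $\mathfrak ma_n$. The perturbed function $\hat W+\epsilon_n\hat Z$ carries sampling noise and bootstrap noise, so its noise level is $s=\sqrt{1+\lambda^2}$. The mean of $\hat\psi_\lambda$ is therefore close to $\mathfrak ma_n(s^\gamma-1)/\lambda$. The two biases differ by $\mathfrak ma_nh_\gamma(\lambda)$, where

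$$h_\gamma(\lambda)=\frac{(1+\lambda^2)^{\gamma/2}-1}{\lambda}-1 .$$

The bootstrap does not estimate the bias consistently at a fixed $\lambda$. Theorem 1 shows that, for coverage, it is enough to get the bias right on average.

### 2.4. Additional notation

I write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $z=\Phi^{-1}(1-\alpha)$. The symbols $P_B$ and $E_B$ refer to the bootstrap weights given the data. The notation $\tilde O(x)$ means a quantity bounded by $C(\log n)^Cx$, where $C$ may depend on $P$, $\mathcal G$ and $\alpha$ but not on $n$ or $\lambda$. Finally,

$$t(\lambda)=\Big(\frac{1+\lambda^2}{n}\Big)^{1/(2\kappa-1)},\qquad \rho(\lambda)=t(\lambda)+\Big(\frac{t(\lambda)}n\Big)^{1/4}.$$

For bounded $\lambda$, $\rho(\lambda)$ is of order $a_n^{\min(\kappa,2)}$. All suprema below are assumed measurable, as they are in the examples.

## 3. Results

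### 3.1. The coverage expansion

**Theorem 1.** Suppose Assumptions D, G, N and M hold. Fix $\alpha\in(0,1)$ and $b\in(0,1/2)$. Uniformly in $\lambda\in[1,n^b]$,

$$\sup_x\left|P\big(\sqrt n\{L(\lambda)-W^*\}\le x\big)-\Phi\Big(z+\frac{x+\mathfrak ma_nh_\gamma(\lambda)}{\sigma}\Big)\right|=\tilde O(\rho(\lambda)+\zeta_n).\tag{1}$$

In particular,

$$P(L(\lambda)\le W^*)=1-\alpha+\frac{\phi(z)\mathfrak m}{\sigma}\,h_\gamma(\lambda)\,a_n+\tilde O(\rho(\lambda)+\zeta_n).\tag{2}$$

Moreover,

$$\sup_x\big|P(T\le x)-\Phi\big((x-\mathfrak ma_n)/\sigma\big)\big|=\tilde O(\rho(0)+\zeta_n).\tag{3}$$

**Remarks. 1.** By (3), the normal critical value $\sigma z$ satisfies (2) with $-1$ in place of $h_\gamma(\lambda)$. At a smooth optimum, the ordinary bootstrap has $h_{4/3}(1)=2^{2/3}-2\approx-0.413$. It removes about 59 percent of the undercoverage.

**2.** At a smooth optimum with a diverging $\lambda\le n^b$, the leading term in (2) is asymptotic to $\phi(z)\mathfrak m\epsilon_n^{1/3}/\sigma$. A diverging step therefore overcovers by more than the normal critical value undercovers.

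**3.** The theorem holds at every level, so it describes upper bounds and each tail of an equal-tailed interval. For Rai's symmetric interval, which is based on $|\hat\psi_\lambda|$, the leading terms cancel. Its coverage error is $\tilde O(\rho(\lambda)+\zeta_n)$, as shown in the Appendix.

### 3.2. The optimal step size

Let $\gamma\in(1,2]$. The function $(1+\lambda^2)^{\gamma/2}$ is strictly convex, so $h_\gamma$ has a positive derivative. Also $h_\gamma(1)\le0$, with equality only for $\gamma=2$, and $h_\gamma(\lambda)\to\infty$. Hence there is a unique $\lambda^*(\gamma)\ge1$ with

$$(1+\lambda^2)^{\gamma/2}=1+\lambda .$$

**Theorem 2.** Suppose Assumptions D, G, N and M hold, and $\zeta_n=O(a_nn^{-\eta})$ for some $\eta>0$.

(i) At $\lambda^*=\lambda^*(\gamma)$,

$$P(L(\lambda^*)\le W^*)=1-\alpha+\tilde O\big(a_n^{\min(\kappa,2)}+\zeta_n\big).$$

For $\kappa=2$, $\lambda^*$ is the real root of $\lambda^3=\lambda^2+\lambda+3$, and the remainder is $\tilde O(n^{-1/3}+\zeta_n)$.

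(ii) For any nonrandom $\lambda_n>0$, the coverage error of $L(\lambda_n)$ is $o(a_n)$ if and only if $\lambda_n\to\lambda^*$. If $\lambda_n\to\infty$, the coverage error divided by $a_n$ tends to $+\infty$.

The improvement does not come at the cost of precision. By (1), $\sqrt n\{L(\lambda^*)-W^*\}$ is distributed as $N(-\sigma z,\sigma^2)$, up to the remainder in (i). This is the limit distribution of the bound that one would report if $G^*$ were known.

| Order $\kappa$ | $\downarrow1$ | $3/2$ | $2$ | $3$ | $4$ | $\uparrow\infty$ |
|---|---|---|---|---|---|---|
| $\lambda^*$ | $1$ | $1.61$ | $2.13$ | $3.04$ | $3.86$ | $\infty$ |

**Table 1.** Optimal value of $\sqrt n\epsilon_n$

### 3.3. A data-driven step size

The condition $\lambda\to\infty$ protects against ties (Dümbgen, 1993). To keep this protection, I let the data determine how far to move from $\lambda^*$. Define

$$\hat F(\lambda)=\lambda E_B[\hat\psi_\lambda],$$

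which is nonnegative by Jensen's inequality. Let $\hat\sigma_{\max}$ be the largest sample standard deviation of $\hat f_G$ over $\mathcal G$. Take any $\Lambda_n\to\infty$ with $1\le\Lambda_n\le\log n$, and set

$$\hat\lambda=\lambda^*(\tilde\gamma)+\hat F(\Lambda_n)/\hat\sigma_{\max},\tag{4}$$

with $0/0=0$. The exponent $\tilde\gamma$ is either a fixed number in $(1,2]$, for example $4/3$, or the estimate

$$\hat\gamma=\log_2\{\hat F(2n^{1/4})/\hat F(n^{1/4})\}.$$

The estimate is truncated to $[1+1/\log n,\,2]$ and set to 2 if it is undefined.

**Theorem 3.** Suppose Assumptions D, G and N hold.

(i) Let $\mathcal P$ be a collection of distributions that satisfy these assumptions with common $M$ and $\zeta_n$, and for which $\inf_G\operatorname{Var}(f_G)\ge\underline\sigma^2>0$. For either choice of $\tilde\gamma$,

$$\liminf_{n\to\infty}\inf_{P\in\mathcal P}P(L(\hat\lambda)\le W^*)\ge1-\alpha .$$

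(ii) If Assumption M holds, $\zeta_n=O(a_n)$ and $\tilde\gamma=\gamma$, then

$$P(L(\hat\lambda)\le W^*)=1-\alpha+\tilde O\big(a_n^{\min(\kappa,2)}+\zeta_n\big).$$

(iii) If Assumption M holds, $\zeta_n=O(a_n)$ and $\tilde\gamma=\hat\gamma$, then for some $\eta>0$ that depends on $\kappa$,

$$P(L(\hat\lambda)\le W^*)=1-\alpha+O(a_nn^{-\eta})+\tilde O(\zeta_n).$$

Part (i) allows ties, near-ties and suprema that are not attained. It concerns the lower bound only. Parts (ii) and (iii) are statements for fixed $P$. Thus, when $\zeta_n=O(n^{-1/3})$, rule (4) with $\tilde\gamma=4/3$ is uniformly valid and has coverage error $\tilde O(n^{-1/3})$ at each smooth optimum.

## 4. Numerical illustration

Let $X$ be uniform on $[0,1]$ and let the propensity score be $1/2$. Put $Y(0)=\varepsilon$ and $Y(1)=1/2-X+\varepsilon$, where $\varepsilon$ is an independent random sign. Consider the policies $\{x\le\theta\}$ with known scores.

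Here $H(u)=u^2/2$, $J$ is twice a two-sided Brownian motion, and $\sigma^2=2.026$. The expected maximum of two-sided Brownian motion minus $u^2/2$ is $0.9962$ (Janson et al., 2010), so $\mathfrak m=2^{4/3}\times0.9962=2.510$. Table 2 evaluates the approximations (1) and (3) at $\alpha=0.05$ and $n=10^4$. The entries omit the remainder and are not simulation results.

| Critical value | Coverage error | $h$ | Approximate coverage |
|---|---|---|---|
| Normal | negative, order $n^{-1/6}$ | $-1$ | 0.897 |
| $\epsilon_n=n^{-1/2}$ | negative, order $n^{-1/6}$ | $-0.413$ | 0.932 |
| $\epsilon_n=\lambda^*n^{-1/2}$ | $\tilde O(n^{-1/3})$ | $0$ | 0.950 |
| $\epsilon_n=n^{-1/4}$ | positive, order $n^{-1/12}$ | $1.069$ | 0.980 |

**Table 2.** Second-order approximation to coverage

The expansion is informative when sampling error is small relative to the variation of welfare across policies. In Rai's simulations the intervals have lengths between about 0.8 and 1.8, while the largest regret is 1. At those sample sizes his designs are close to a tie. Such designs call for the second term in (4).

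## 5. Conclusion

Under the assumptions above, the numerical delta method has a coverage-optimal step size, which depends only on the order of the maximum. At a smooth optimum it is about $2.13/\sqrt n$. A data-driven addition preserves its accuracy and gives uniform validity. I have not shown that the remainder $n^{-1/3}$ is sharp. The expansion also does not cover a jump in the treatment effect at the optimal boundary, or a binding capacity constraint.

## Appendix A. Notation and definitions

In the appendix, $\hat W$, $\hat Z$, $\hat\psi_\lambda$, $\hat F$ and $T$ are computed with the true scores. Their feasible versions carry the superscript $\mathsf f$. The sample size is taken to be large. Put $\ell=\log n$ and $d_P(G,G')=P(X\in G\triangle G')$, and let $\|\cdot\|$ be the supremum norm on $\mathcal G$. With $\mu=\sqrt n(W-W^*)\le0$ and $Z=\sqrt n(\hat W-W)$,

$$T=\sup(\mu+Z),\qquad \hat\psi_\lambda=\{\sup(\mu+Z+\lambda\hat Z)-T\}/\lambda .$$

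I use the following published results.

**(F1)** (Chernozhukov et al., 2022, Theorem 2.1.) Let $U_i\in\mathbb R^N$ be i.i.d. and centered. Suppose that their coordinates are bounded by $\bar B\ge1$ and have variances in $[b_1,b_2]\subset(0,\infty)$. Then the distribution functions of $n^{-1/2}\sum_iU_i$ and of the centered Gaussian vector with the same covariance differ by at most $C(b_1,b_2)\{\bar B^2\log^5(Nn)/n\}^{1/4}$.

**(F2)** (Chatterjee, 2005.) If two Gaussian vectors in $\mathbb R^N$ have the same mean, and their covariances differ entrywise by at most $\Delta$, then their expected maxima differ by at most $2\sqrt{\Delta\log N}$.

**(F3)** (Nazarov's inequality; Chernozhukov et al., 2017, Lemma A.1.) Let a Gaussian vector in $\mathbb R^N$ have any mean and variances at least $\underline\sigma^2$. The distribution function of its maximum is Lipschitz with constant $C\sqrt{\log(N+1)}/\underline\sigma$.

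**(F4)** (van der Vaart and Wellner, 1996, section 2.6; Boucheron et al., 2005, Theorem 5.1.) $\mathcal G$ picks out at most $(n+1)^V$ subsets of $n$ points. For $\delta\le1/2$, it is covered by at most $\delta^{-C}$ balls of $d_P$-radius $\delta$. With probability at least $1-n^{-5}$, all $G,G'$ satisfy $\mathbb P_n(G\triangle G')\le2d_P(G,G')+C\ell/n$.

**(F5)** (Chernozhukov et al., 2014, Corollary 5.1.) Under Assumptions D and G, uniformly in $P$, $E\|Z\|\le C$. For fixed $\delta\le1/2$, the expected suprema of $|Z(G)-Z(G')|$ and $|\hat Z(G)-\hat Z(G')|$ over $d_P(G,G')\le\delta$ are at most $C\sqrt{\delta\log(1/\delta)}+o(1)$.

**Definition (Local objects).** Under Assumption M, fix $\lambda\in[0,n^b]$. Put $s=\sqrt{1+\lambda^2}$, $t=t(\lambda)$, $\rho=\rho(\lambda)$ and $r=t\ell$. Then $r\to0$ at a polynomial rate, and

$$t\ge1/n,\qquad n^{-1/2}\le\rho,\qquad \sqrt n\,t^\kappa=s\sqrt t=a_ns^\gamma.\tag{5}$$

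Write $\mu(u)=\mu(G_u)$, $\xi(u)=Z(G_u)-Z(G^*)$ and $\hat\xi(u)=\hat Z(G_u)-\hat Z(G^*)$. For $\nu\in\{0,\lambda\}$, define

$$A(\nu)=\sup_{|u|\le r}\{\mu(u)+\xi(u)+\nu\hat\xi(u)\}.$$

Let $\mathcal U$ be an $n^{-2}$-net of $\{|u|\le r\}$ that contains zero and has at most $Cn^{2d}$ points. Let $\hat\sigma$ be the sample standard deviation of $f_{G^*}$.

**Lemma A.1.** Suppose Assumptions D, G and M hold. There is an event $\mathcal E$ of probability at least $1-n^{-4}$ on which (i)–(iii) hold.

(i) $|\hat\sigma-\sigma|\le C\sqrt{\ell/n}$, $\mathbb P_n(S_r)\le Cr$, and

$$\max_{u,v\in\mathcal U}|\widehat{\operatorname{Cov}}(g_u,g_v)-K(u,v)|\le C(\sqrt{r\ell/n}+r^2).$$

(ii) For all $G,G'$, $|Z(G)-Z(G')|\le C\sqrt{\ell\{d_P(G,G')+\ell/n\}}$. With $P_B$-probability at least $1-n^{-4}$, the same bound holds for $\hat Z$.

(iii) $T=Z(G^*)+A(0)$. With $P_B$-probability at least $1-n^{-4}$,

$$\sup(\mu+Z+\lambda\hat Z)=Z(G^*)+\lambda\hat Z(G^*)+A(\lambda).$$

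(iv) Moreover, $E\sup(\mu+Z+\nu\hat Z)=E[A(\nu)]+O(1/n)$ for $\nu\in\{0,\lambda\}$. On $\mathcal E$, $\hat F(\lambda)=E_B[A(\lambda)]-A(0)+O(1/n)$.

**Proof of (i).** Apply Bernstein's inequality and a union bound. The functions $g_ug_v$ are bounded and have variance at most $Cr$, and $nr\ge\ell$. The products of sample means are $O(r^2)$. Assumption M (iii) then gives the last claim.

**Proof of (ii).** Bernstein's inequality gives the bound for all pairs in a $1/n$-net of $(\mathcal G,d_P)$. By (F4), moving a policy to its net point changes $Z$ by at most $C\ell/\sqrt n$.

Given the data, $\hat Z(G)-\hat Z(G')$ is Gaussian with variance at most $M^2\mathbb P_n(G\triangle G')$. There are at most $(n+1)^{2V}$ such variables. A union bound and (F4) give the claim for $\hat Z$.

**Proof of (iii).** Center $Z$ and $\hat Z$ at $G^*$, so that the objective is zero there. For a policy outside the family $\{G_u\}$, the objective is at most $-w_0\sqrt n+Cs\sqrt\ell<0$. For $|u|>r$, parts (ii) and (5) bound it by

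$$s\sqrt{|u|}\,\big\{C\sqrt\ell-c(|u|/t)^{\kappa-1/2}\big\}.$$

This is negative because $|u|/t>\ell$ and $\kappa>1$. The same bounds hold without the term $\lambda\hat Z$.

**Proof of (iv).** Both $Z(G^*)$ and $\hat Z(G^*)$ have mean zero. The local and global centered suprema have conditional second moments at most $Cn$. Apply (iii) and the Cauchy–Schwarz inequality. □

## Appendix B. Proof of main results

**Proof of Theorem 1**

For $\lambda\ge1$, define

$$\hat A=\{A(\lambda)-A(0)\}/\lambda,\qquad \hat\beta=E_B[\hat A].$$

As a function of $\hat\xi$, $\hat A$ vanishes at zero and is 1-Lipschitz in the supremum norm on $\{|u|\le r\}$. On $\mathcal E$, the process $\hat\xi$ on this ball consists of at most $(n+1)^V$ Gaussian variables, each with variance at most $Cr$. Together with Lemma A.1 (ii), this gives

$$E_B[\hat A^2]\le Cr\ell,\qquad |\hat\beta|+A(0)\le C\sqrt{r\ell}\qquad\text{on }\mathcal E.\tag{6}$$

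*Step 1: the critical value.* Fix data in $\mathcal E$, and let $\hat N=\hat Z(G^*)/\hat\sigma$, a standard normal variable. Decompose

$$\hat\xi(u)=\hat\xi^\perp(u)+k(u)\hat N,\qquad k(u)=\widehat{\operatorname{Cov}}(g_u,f_{G^*})/\hat\sigma .$$

The process $\hat\xi^\perp$ is independent of $\hat N$. Since $g_u$ vanishes outside $S_r$, $|k(u)|\le Cr$.

Define $\hat A^\perp$ as $\hat A$, with $\hat\xi^\perp$ in place of $\hat\xi$. Then $|\hat A-\hat A^\perp|\le Cr|\hat N|$. By independence, a second-order Taylor expansion and (6), uniformly in $x$,

$$P_B(\hat\sigma\hat N+\hat A^\perp\le x)=E_B\,\Phi\Big(\frac{x-\hat A^\perp}{\hat\sigma}\Big)=\Phi\Big(\frac{x-\hat\beta}{\hat\sigma}\Big)+O(r\ell).$$

By Lemma A.1 (iii), $\hat\psi_\lambda$ is within $Cr\sqrt\ell$ of $\hat\sigma\hat N+\hat A^\perp$, except with $P_B$-probability $O(n^{-4})$. Now use Lemmas A.1 (i) and B.1. On the intersection of $\mathcal E$ with the event in Assumption N,

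$$\sup_x\big|P_B(\hat\psi^{\mathsf f}_\lambda\le x)-\Phi((x-\hat\beta)/\sigma)\big|=\tilde O(\rho+\zeta_n).\tag{7}$$

The term in $\zeta_n$ is at most $C\zeta_n\sqrt\ell$, so the error in (7) tends to zero. Inverting gives

$$\hat c(\lambda)=\sigma z+\hat\beta+\tilde O(\rho+\zeta_n).\tag{8}$$

*Step 2: the sampling distribution.* Let $I_i=1\{X_i\in S_r\}$. Let $\mathcal S$ be the $\sigma$-field generated by all the $I_i$ and by the observations with $I_i=1$. The process $\xi$ and the conditional law of $\hat\xi$ on $\{|u|\le r\}$ depend on the data only through the values $g_u(O_i)$. Hence $Q=A(0)-\hat\beta$ is $\mathcal S$-measurable. By (6) and the bound $|Q|\le C\sqrt n$ off $\mathcal E$, $E[Q^2]\le Cr\ell$.

Put $\bar f=f_{G^*}-W^*$. Given $\mathcal S$, the observations with $I_i=0$ are i.i.d. For these observations, $\bar f$ has mean $\bar m=O(r)$ and variance $\sigma^2+O(r)$. Therefore

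$$\bar Z=E[Z(G^*)\mid\mathcal S]=\frac1{\sqrt n}\sum_{i=1}^n\{I_i\bar f(O_i)+(1-I_i)\bar m\}$$

satisfies $E[\bar Z]=0$ and $E[\bar Z^2]\le Cr$.

On the event $\mathbb P_n(S_r)\le Cr$, the conditional variance of $Z(G^*)$ is $\sigma^2+O(r)$. On this event, the Berry–Esseen theorem gives

$$P(Z(G^*)+Q\le x\mid\mathcal S)=\Phi\Big(\frac{x-Q-\bar Z}{\sigma}\Big)+O(r+n^{-1/2})$$

uniformly in $x$. Take expectations, and expand to second order around the mean of $Q+\bar Z$. This gives

$$\sup_x\big|P(Z(G^*)+Q\le x)-\Phi((x-E[Q])/\sigma)\big|=\tilde O(\rho).\tag{9}$$

*Step 3: the mean.* Apply Lemma B.3 at $\lambda$ and at zero, together with Lemma A.1 (iv). Since $s/\lambda\le\sqrt2$ and $\rho(0)\le\rho$,

$$E[Q]=\mathfrak ma_n-\mathfrak ma_n\frac{s^\gamma-1}{\lambda}+\tilde O(\rho)=-\mathfrak ma_nh_\gamma(\lambda)+\tilde O(\rho).$$

By (8) and Lemmas A.1 (iii) and B.1, with probability at least $1-\zeta_n-n^{-4}$,

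$$\sqrt n\{L(\lambda)-W^*\}=T^{\mathsf f}-\hat c(\lambda)=Z(G^*)+Q-\sigma z+\tilde O(\rho+\zeta_n).$$

Combining this with (9) proves (1). Since $\{a_nh_\gamma(\lambda)\}^2=O(t)$, linearizing (1) at $x=0$ gives (2). Steps 2 and 3 with $\lambda=0$ and $Q=A(0)$ give (3).

For Remark 3, use (6) and (7), and note that the terms linear in $\hat\beta$ cancel in

$$P_B(|\hat\psi_\lambda^{\mathsf f}|\le x)=2\Phi(x/\sigma)-1+\tilde O(\rho+\zeta_n),\qquad x\ge0.$$

By (3), $P(|T^{\mathsf f}|\le x)$ has the same expansion. Inverting the first expansion and substituting into the second proves the remark. □

**Proof of Theorem 2**

Part (i) is (2) at the zero of $h_\gamma$. For $\kappa=2$, the defining equation is $(1+\lambda^2)^2=(1+\lambda)^3$, or $\lambda(\lambda^3-\lambda^2-\lambda-3)=0$.

For (ii), note that $\lambda^*>1$ because $\kappa>1$. By (2), for each fixed $\lambda\ge1$, the coverage error divided by $a_n$ converges to $\phi(z)\mathfrak mh_\gamma(\lambda)/\sigma$. This limit is continuous, strictly increasing and unbounded in $\lambda$, and it vanishes at $\lambda^*$. Coverage is nondecreasing in $\lambda$ on $(0,\infty)$. Comparing $\lambda_n$ with fixed values on either side of $\lambda^*$, and with arbitrarily large fixed values, proves both claims. □

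**Proof of Theorem 3**

*Part (i).* Take any sequence $P_n\in\mathcal P$. The means $E[T]$ are nonnegative, and bounded by (F5). Hence it suffices to consider a subsequence along which they converge.

I first find subclasses $\mathcal G_n$ and nonrandom functions $\omega_n\le0$ on $\mathcal G_n$, with supremum zero, such that

$$T^{\mathsf f}=\sup_{\mathcal G_n}(\omega_n+Z)+o_p(1),\qquad \hat\psi^{\mathsf f}_{\hat\lambda}\ge\sup_{\mathcal G_n}(\omega_n+\hat Z)-o_p(1).\tag{10}$$

Since $\hat\lambda\ge1$, Lemma B.1 allows me to verify (10) with $T$ and $\hat\psi_{\hat\lambda}$ in place of their feasible versions.

Suppose that $E[T]\to0$. Choose $G_n$ with $\mu(G_n)\ge-1/n$. The variable $T-Z(G_n)$ is at least $-1/n$ and has mean $E[T]$, so it is $o_p(1)$. Also

$$\hat\psi_{\hat\lambda}\ge\hat Z(G_n)-\{T-Z(G_n)-\mu(G_n)\}/\hat\lambda .$$

Thus (10) holds with $\mathcal G_n=\{G_n\}$ and $\omega_n=0$.

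Suppose instead that $E[T]\to c_1>0$. For every $\lambda\ge1$, $\mu/\lambda\ge\mu$, and so

$$\hat\psi_\lambda\ge\sup(\mu+\hat Z)-2\|Z\|/\lambda.\tag{11}$$

Take $E_B$ at $\lambda=\Lambda_n$. Lemmas B.1 and B.4 give $\hat F^{\mathsf f}(\Lambda_n)/\Lambda_n\ge c_1-o_p(1)$. Since $\hat\sigma_{\max}=O_p(1)$, it follows that $\hat\lambda\to\infty$ in probability. Then (11) gives (10) with $\mathcal G_n=\mathcal G$ and $\omega_n=\mu$.

In either case, let $\Psi_n$ be the distribution function of $\sup_{\mathcal G_n}(\omega_n+Z)$. By (10) and Lemma B.4,

$$1-\alpha\le P_B\big(\hat\psi^{\mathsf f}_{\hat\lambda}\le\hat c(\hat\lambda)\big)\le\Psi_n(\hat c(\hat\lambda))+o_p(1).$$

Fix a small $\varepsilon>0$, and let $q_n$ be the $1-\alpha-\varepsilon$ quantile of $\Psi_n$. Then $\hat c(\hat\lambda)\ge q_n$ with probability tending to one. By (10) and Lemma B.4 again, $P_n(T^{\mathsf f}\le q_n)\ge1-\alpha-\varepsilon-o(1)$. Letting $\varepsilon\downarrow0$ proves (i).

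*Parts (ii) and (iii).* Suppose that $|\hat\lambda-\lambda^*(\gamma)|\le e_n$ with probability at least $1-\zeta_n-O(1/n)$, where $e_n\to0$. By monotonicity of $L$ and (2) at $\lambda^*(\gamma)\pm e_n$, the coverage error is

$$\tilde O\big(a_ne_n+a_n^{\min(\kappa,2)}+\zeta_n\big).\tag{12}$$

It remains to find $e_n$. By Lemmas B.1 and B.3 and (5), for each $\lambda\in[1,n^{1/3}]$, on $\mathcal E$ and the event in Assumption N,

$$\hat F^{\mathsf f}(\lambda)=\mathfrak ma_ns^\gamma\Big\{1+\tilde O\Big(\frac1s+\sqrt t+(nt)^{-1/4}+\frac{\zeta_n}{\sqrt t}\Big)\Big\}.\tag{13}$$

On the same event, $\hat\sigma_{\max}\ge\sigma/2$.

At $\lambda=\Lambda_n\le\ell$, (13) gives $\hat F^{\mathsf f}(\Lambda_n)/\hat\sigma_{\max}=\tilde O(a_n)$. So $e_n=\tilde O(a_n)$ in part (ii), and (12) proves the claim.

At $\lambda=n^{1/4}$ and $\lambda=2n^{1/4}$, $\sqrt t$ is of order $a_n^{1/2}$ and $nt\ge n^{1/2}$. Hence (13) gives $\hat\gamma-\gamma=\tilde O(a_n^{1/2}+n^{-1/8})$. By the implicit function theorem, $\lambda^*(\cdot)$ is continuously differentiable near $\gamma$. So $e_n=\tilde O(a_n^{1/2}+n^{-1/8})$, and (12) proves (iii). □

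### Proof of Lemmas

**Lemma B.1.** Suppose Assumptions G and N hold. On the event in Assumption N, $|T^{\mathsf f}-T|\le\zeta_n$. On the same event, $\Delta=\sup_{\lambda\ge1}|\hat\psi^{\mathsf f}_\lambda-\hat\psi_\lambda|$ satisfies

$$E_B[\Delta]\le C\zeta_n\sqrt\ell,\qquad P_B(\Delta>C\zeta_n\sqrt\ell)\le n^{-4}.$$

*Proof.* The supremum is 1-Lipschitz. This gives the first claim and $\Delta\le2\zeta_n+\|\hat Z^{\mathsf f}-\hat Z\|$. Given the data, the last term is the largest absolute value of at most $(n+1)^V$ centered Gaussian variables, each with variance at most $\zeta_n^2$. □

**Lemma B.2.** Let $U_i\in\mathbb R^N$ be i.i.d. and centered, with $|U_{ij}|\le C_0$, $E[U_{ij}^2]\le C_0r$, $N\le n^{C_0}$ and $\ell/n\le r\le1$. Let $U=n^{-1/2}\sum_iU_i$, and let $U'$ be centered Gaussian with the same covariance. For every $\omega\in\mathbb R^N$,

$$\big|E\max_j(\omega_j+U_j)-E\max_j(\omega_j+U_j')\big|\le C\ell^{7/4}(r/n)^{1/4},$$

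where $C$ depends only on $C_0$.

*Proof.* Assume without loss of generality that $\max_j\omega_j=0$. Let $\varepsilon_i$ be independent random signs. The vectors with coordinates $U_{ij}/\sqrt r+\varepsilon_i$ satisfy (F1) with $b_1=1$, $b_2=1+C_0$ and $\bar B=C/\sqrt r$. Define

$$\Theta=\max_j\frac{\omega_j+U_j}{\sqrt r}+\frac1{\sqrt n}\sum_i\varepsilon_i,\qquad \Theta'=\max_j\frac{\omega_j+U'_j}{\sqrt r}+\varepsilon',$$

where $\varepsilon'$ is an independent standard normal variable. By (F1), the distribution functions of $\Theta$ and $\Theta'$ differ by at most $C\{\ell^5/(nr)\}^{1/4}$.

Bernstein's inequality and $nr\ge\ell$ give $P(|\Theta|>x)\le2N\exp(-cx\sqrt\ell)$ for $x\ge\sqrt\ell$, and the same bound holds for $\Theta'$. Integrating the difference of the distribution functions gives

$$|E\Theta-E\Theta'|\le C\sqrt\ell\,\{\ell^5/(nr)\}^{1/4}+2/n .$$

The added terms have mean zero, so multiplying by $\sqrt r$ proves the claim. □

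**Lemma B.3.** Suppose Assumptions D, G and M hold. Uniformly in $\lambda\in[0,n^b]$,

$$E\sup(\mu+Z+\lambda\hat Z)=\mathfrak ma_ns^\gamma+\tilde O(s\rho).$$

On $\mathcal E$, $\hat F(\lambda)=\mathfrak ma_ns^\gamma+\tilde O(\sqrt t+s\rho)$.

*Proof.* By Lemma A.1 (iv), it suffices to study $A(\lambda)$. Let $J'$ and $J''$ be independent copies of $J$, independent of the data. Exceptional events contribute $O(1/n)$, as in that lemma.

(a) *Discretization.* The function $\mu(u)$ is $C\sqrt n$-Lipschitz. By Lemma A.1 (ii), restricting $u$ to $\mathcal U$ changes $E_B[A(\lambda)]$ on $\mathcal E$ by at most $Cs\ell/\sqrt n=\tilde O(s\rho)$.

(b) *The bootstrap noise.* Given data in $\mathcal E$, apply (F2) with the common mean $\mu+\xi$. By Lemma A.1 (i), replacing $\lambda\hat\xi$ by $\lambda J'$ costs at most

$$C\lambda\big\{\ell(\sqrt{r\ell/n}+r^2)\big\}^{1/2}=\tilde O(s\rho).$$

(c) *The sampling noise.* Given $J'$, apply Lemma B.2 with $\omega=\mu+\lambda J'$. This replaces $\xi$ by a Gaussian vector at cost $\tilde O((t/n)^{1/4})$. The covariance of that vector is $K+O(r^2)$. By (F2), it can be replaced by $J''$ at cost $Cr\sqrt\ell$. Since $J''+\lambda J'$ is distributed as $sJ$,

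$$E[A(\lambda)]=E\max_{\mathcal U}(\mu+sJ)+\tilde O(s\rho).$$

(d) *Scaling.* By Dudley's entropy bound, returning from $\mathcal U$ to the ball $\{|u|\le r\}$ costs at most $Cs\sqrt\ell/n$. By Assumption M (i) and (5), replacing $\mu$ by $-\sqrt nH$ costs at most $C\sqrt n\,r^{\kappa+1/2}=\tilde O(st)$. The substitution $u=tv$ and (5) give

$$E\sup_{|u|\le r}\{sJ(u)-\sqrt nH(u)\}=a_ns^\gamma\,E\sup_{|v|\le\ell}\{J(v)-H(v)\}.$$

The variable $\Xi=\sup_{|v|\le1}J(v)$ has a Gaussian upper tail by Borell's inequality. Also $H(v)\ge c|v|^\kappa$, by homogeneity and Assumption M (i). Summing over dyadic shells,

$$0\le\mathfrak m-E\sup_{|v|\le\ell}(J-H)\le\sum_{j\ge0}E\big[(2^{j+1}\ell)^{1/2}\Xi-c(2^j\ell)^\kappa\big]_+\le Ce^{-c'\ell^{2\kappa-1}} .$$

The last term is $O(1/n)$ because $\kappa>1$. This proves the first claim.

For the second claim, steps (a) and (b) already hold given data in $\mathcal E$. In place of (c), replace $\xi$ by $J''$ directly. This costs at most $\max_{\mathcal U}|\xi|+E\max_{\mathcal U}|J''|=\tilde O(\sqrt t)$. Apply (d), and note that $A(0)=\tilde O(\sqrt t)$ on $\mathcal E$. □

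**Lemma B.4.** Let $P_n\in\mathcal P$ as in Theorem 3 (i), and let $\mathcal G_n\subset\mathcal G$. Let $\omega_n\le0$ be nonrandom, with supremum zero on $\mathcal G_n$. Put $\Theta_n=\sup_{\mathcal G_n}(\omega_n+Z)$ and $\hat\Theta_n=\sup_{\mathcal G_n}(\omega_n+\hat Z)$, and let $\Psi_n$ be the distribution function of $\Theta_n$. For every $\eta_n\to0$,

$$\sup_x|\Psi_n(x+\eta_n)-\Psi_n(x)|\to0,\qquad \sup_x|P_B(\hat\Theta_n\le x+\eta_n)-\Psi_n(x)|=o_p(1).$$

Moreover, $E_B[\hat\Theta_n]-E[\Theta_n]=o_p(1)$.

*Proof.* Fix a small $\delta>0$. By (F4), partition $\mathcal G_n$ into $N\le\delta^{-C}$ cells of $d_{P_n}$-diameter at most $\delta$. Choose a policy $G_j$ in cell $j$, and let $\omega_{nj}$ be the supremum of $\omega_n$ on that cell.

By (F5), $\Theta_n$ differs from $\max_j\{\omega_{nj}+Z(G_j)\}$ by at most $C\sqrt{\delta\log(1/\delta)}+o(1)$ in mean. The same is true of $\hat\Theta_n$ and its finite counterpart. By Markov's inequality, each difference exceeds $\delta^{1/4}$ with probability at most $C\delta^{1/4}\sqrt{\log(1/\delta)}+o(1)$.

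Let $\Theta_{n,\delta}$ be the finite maximum in which $(Z(G_j))_j$ is replaced by a centered Gaussian vector with the same covariance. By (F3), its distribution function is Lipschitz with constant $C\sqrt{\log(1/\delta)}$.

By (F1) and Lemma B.2, the finite sample maximum has the same distribution function and mean as $\Theta_{n,\delta}$, up to $o(1)$. The sample covariance matrix is consistent and $N$ is bounded. Hence $(\hat Z(G_j))_j$ can be coupled with that Gaussian vector with an error of conditional mean $o_p(1)$. The finite bootstrap maximum therefore also has the same distribution function and mean as $\Theta_{n,\delta}$, up to $o_p(1)$.

Each difference in the lemma is thus bounded by $o_p(1)$ plus a nonnegative variable whose mean is at most $C\delta^{1/4}\sqrt{\log(1/\delta)}+o(1)$. Let $n\to\infty$ and then $\delta\downarrow0$. □
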